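# Biomanufacturing Harvest Optimization from the Batch in Progress: Minimax Rates and the Failure of Consistent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fermentation batch reveals its growth rates while it runs, so one expects that a long batch can make up for a lack of historical data. We determine when this is true in the harvesting model of Wang, Xie, Martagan, Akcay and van Ravenstein. Let $J$ be the number of historical observations, and let the length of the batch be of order $L\to\infty$. There are three regimes, in which the minimax fraction of expected profit lost to model risk is, respectively, exponentially small, of order $1/(J+1)$, and of order $1/(J+L)$. In the second regime no batch is long enough, although it identifies every parameter. In the third the batch alone suffices, but only if it is deliberately misread. With fixed historical data, every policy that makes the optimal decision with probability tending to one loses a fixed fraction of the optimal expected profit. So does the Bayes-optimal policy, which on an open set of parameters loses asymptotically all of it. We give a corrected policy whose loss vanishes in this regime without historical data or a parametric model.

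## 1 Introduction

During fermentation, protein and impurities both grow exponentially at random rates. A later harvest gives more protein, but the batch is lost if the impurities cross a limit first. Wang et al. [1] model this trade-off as an optimal stopping problem with unknown Gaussian growth rates. Their policy pools historical observations with those of the running batch, updates a posterior distribution, and maximizes the posterior expected profit. They report that some products come with no historical data at all. For these products everything must be learned from the batch in progress.

### 1.1 The Learning Problem: Questions and Challenges

The batch in progress is both the source of the data and the source of the profit. Since profit grows exponentially, its expectation can be dominated by batches in which protein grew unusually fast and impurities unusually slowly. The decisions that matter are then made on unrepresentative data, and the distortion does not shrink as the batch gets longer. This raises our first question: *(1) How much profit must be lost to model risk, and when can the batch in progress replace historical data?*

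The usual justification of a learning policy is that it eventually acts as it would under perfect information. Proposition 6 of [1] is a result of this kind. We therefore ask: *(2) Does such a policy, or the Bayes-optimal policy, eventually earn the perfect-information profit?* The answer is no, which leads to the last question: *(3) How should the data of the batch be used instead?*

### 1.2 Contributions

Theorem 1 answers the first question. One policy attains all three rates below, and no policy improves the last two, even locally. The upper bound in the balanced regime excludes one hypersurface of parameters.

| Regime | Limit reached by the batches that carry the profit | Minimax relative loss |
|---|---|---|
| Capacity-limited | Reactor capacity | Exponentially small in $L$ |
| Balanced | Both limits together | Order $1/(J+1)$ |
| Impurity-limited | Impurity limit | Order $1/(J+L)$ |

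Theorem 2 answers the second question. In the impurity-limited regime with fixed $J$, it characterizes the policies with vanishing loss and shows that all of them are inconsistent. It also gives an explicit lower bound on the loss of the Bayes-optimal policy of [1]. As a result, a policy that never updates its historical estimates can outperform Bayesian updating.

Theorem 3 answers the third question with a reweighting rule that needs only one scalar equation to be solved. It does not require normality, or independence between protein and impurity growth.

## 2 Literature Review

Our work is related to three streams of research: fermentation harvesting, optimal stopping with an unknown distribution, and adaptive control.

Martagan et al. [2] optimize harvesting under a known model. Wang et al. [1] add model risk, derive structural properties, and compare policies by simulation. Neither paper bounds the profit lost through learning.

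Goldenshluger and Zeevi [3] and Kim et al. [4] study stopping an i.i.d. sequence of rewards while learning from that sequence. For a class of parametric families, [4] attains the full-information value asymptotically with no offline samples. Russo et al. [5] show that plug-in stopping rules can be very sensitive to overestimation. In these problems past observations do not multiply the final reward, and consistent estimates can be used. Other work learns to stop from separate data, for independent rewards [6], diffusions [7] and random walks [8].

In adaptive control with an average-reward criterion, consistent estimation gives optimality under identifiability conditions [9]. When the control prevents identification, the classical remedy biases the estimate toward favorable models [10]. In our problem all parameters are identifiable, and the necessary bias points toward unfavorable models and does not vanish.

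The closest idea appears in Merhav [11], who relates optimal strategies for exponential moments to tilted distributions and constructs strategies that are universal for the exponential rate. We study the ratio to the optimal value, which is a finer criterion. Our tools are classical: exponential change of measure [12], ladder variables and their use in optimal stopping [13, 14], and two-point lower bounds [15]. We are not aware of earlier results that give the three regimes or the conflict between consistency and expected profit.

## 3 Model

Section 3.1 states the model of [1] without discounting, as in their case study. Section 3.2 defines the performance criteria, and Section 3.3 describes decisions under perfect information.

### 3.1 Fermentation Process

The growth rates $(\Phi_t,\Psi_t)$, $t\ge1$, are i.i.d. with law $P$ and have partial sums $A_t$ and $S_t$. The protein and impurity amounts are $p_0e^{A_t}$ and $i_t=i_0e^{S_t}$. For a capacity $\bar P$ and an impurity limit $\bar I$, put
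$$K=\ln(\bar P/p_0),\qquad L=\ln(\bar I/i_0),\qquad z_t=(k_t,h_t)=(K-A_t,\;L-S_t).$$
We call $h_t$ the *headroom* and write $\tau_\beta=\min\{t:h_t\le\beta\}$. Harvesting is forced when $z_t$ leaves $\mathcal Z=(0,\infty)^2$ or when $t$ reaches a deadline $\bar T$. The batch fails if $h_t\le0$. For the analysis, the walk remains defined after the harvest.

A harvest at epoch $T$ gives the yield $Y=e^{\min(A_T,K)}1\{h_T>0\}$ and the profit
$$R=(c_0+c_1p_0Y-c_2i_T)1\{h_T>0\}-r_f1\{h_T\le0\}-c_uT.$$
The cost coefficients are nonnegative and $c_1>0$. Hence
$$|R/(c_1p_0)-Y|\le B:=(c_0+c_2\bar I+r_f+c_u\bar T)/(c_1p_0).\tag{1}$$

Except in Section 4.4, $\Phi\sim\mathcal N(\mu_p,\sigma_p^2)$ and $\Psi\sim\mathcal N(\mu_i,\sigma_i^2)$ are independent. We write $P=P_\theta$, where $\theta=(\mu_p,\sigma_p,\mu_i,\sigma_i)\in(0,\infty)^4$ is unknown.

### 3.2 Policies and Performance

A policy $\pi$ chooses a stopping time $T$ for each $L$. It may use the growth rates observed so far, $J$ independent historical observations from $P$, and independent randomization. Let $\mathcal F_t$ denote this information at epoch $t$.

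The *Bayes-optimal policy* of [1] maximizes posterior expected profit under independent normal-inverse-gamma priors for the two growth rates. We allow any fixed priors of this form, and also the improper prior of [1] when $J\ge2$.

We study long batches. For a fixed $\kappa>0$,
$$L\to\infty,\qquad K=\kappa L,\qquad \bar T/L\to\infty,\qquad B\le e^{o(L)},\qquad J\le L^{O(1)}.$$
For example, $p_0$, $\bar I$ and all cost coefficients may stay fixed, with $\bar T=\lceil L^2\rceil$.

**Definition 1.** The *loss* of a policy is
$$\ell_L(\pi,P)=1-\frac{E_PR(\pi)}{\sup_{\tilde\pi}E_PR(\tilde\pi)}.$$
The policy is *efficient* at $P$ if $\ell_L(\pi,P)\to0$. It is *consistent* at $P$ if $P(T=T_P^*)\to1$, where $T_P^*$ is the earliest optimal harvest time when $P$ is known.

### 3.3 The Continuation Factor

For $k\in(0,\infty]$ and $h>0$, define
$$\Gamma_P(k,h)=\sup_\tau E_P\big[e^{\min(A_\tau,k)};\ S_1,\dots,S_\tau<h\big],$$
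where $\tau\ge1$ ranges over bounded stopping times. This is the largest factor by which continuing can multiply the expected yield when there is no deadline. It is nondecreasing in both arguments and left-continuous in $h$. Without a capacity limit, harvesting therefore maximizes expected yield exactly when the headroom is at most
$$b(P)=\sup\{h>0:\Gamma_P(\infty,h)\le1\},\qquad\sup\emptyset=0.$$

## 4 Analysis

Section 4.1 identifies the batches that carry the expected profit. Section 4.2 gives the minimax rates, Section 4.3 treats consistent and Bayesian policies, and Section 4.4 removes the Gaussian assumption. The proofs are in the Appendix.

### 4.1 The Apparent Parameter

Put $\rho=\mu_p+\sigma_p^2/2$. We call $\theta$ *subcritical*, *critical* or *supercritical* according as $\mu_i^2$ is greater than, equal to or less than $2\rho\sigma_i^2$. Define
$$\kappa_0=\frac{\mu_p}{\mu_i},\qquad\kappa_1=\frac{\mu_p+\sigma_p^2}{\sqrt{\mu_i^2-2\rho\sigma_i^2}},$$
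with $\kappa_1=\infty$ unless $\theta$ is subcritical.

**Definition 2.** The parameter $\theta$ is *capacity-limited* if $\kappa<\kappa_0$, *balanced* if $\kappa_0<\kappa<\kappa_1$, and *impurity-limited* if $\kappa>\kappa_1$.

The *arc* of $\theta$ is the set of parameters with the same standard deviations and the same value of $\mu_p^2/\sigma_p^2+\mu_i^2/\sigma_i^2$. In the last two regimes, the *apparent parameter* $\theta'$ is the point of the arc with $\mu_p'/\mu_i'=\min(\kappa,\kappa_1)$. Dividing the two normal densities gives
$$\frac{dP_{\theta'}}{dP_\theta}(\phi,\psi)=e^{a\phi-\lambda\psi},\qquad a=\frac{\mu_p'-\mu_p}{\sigma_p^2},\qquad\lambda=\frac{\mu_i-\mu_i'}{\sigma_i^2}>0.$$
The arc contains a point with protein drift $\mu_p+\sigma_p^2$ exactly when $\theta$ is subcritical, and this point has drift ratio $\kappa_1$. Thus $0<a<1$ in the balanced regime. In the impurity-limited regime $a=1$, and
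$$\mu_p=\mu_p'-\sigma_p^2,\qquad\mu_i=\sqrt{\mu_i'^2+\sigma_i^2(2\mu_p'-\sigma_p^2)}.\tag{2}$$

**Proposition 1.** *Let $P$ be any law for which $Q=e^{a\phi-\lambda\psi}P$ is a probability law, where $0<a\le1$ and $\lambda>0$. Under $\mathbb Q$, let the batch have law $Q$ while the historical data keep the law $P$. Then every policy satisfies*
$$E_PY=e^{(1-a)K+\lambda L}\,E_{\mathbb Q}\,g(z_T),\qquad g(k,h)=e^{ak-k^+-\lambda h}1\{h>0\}\in[0,1].$$

A policy is thus judged at $\theta$ by what it does on batches that look as if they came from $\theta'$. In the impurity-limited regime, (2) recovers $\theta$ from $\theta'$. In the balanced regime, a whole segment of the arc shares one apparent parameter.

### 4.2 The Value of Historical and Within-Batch Data

The following policy $\pi^\circ$ does not need to know the regime.

1. Continue until the epoch $n=\tau_{L/2}$.
2. If $J<L$ and $A_n/S_n<\kappa-L^{-1/4}$, treat the sample means and standard deviations of the batch as $\theta'$, and obtain $\hat\theta$ from (2). Otherwise let $\hat\theta$ consist of the historical sample means and standard deviations. If the result is not a valid parameter, use $(1,1,1,1)$.
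3. Harvest at the first $t>n$ with $h_t\le\sqrt L$ and $\Gamma_{\hat\theta}(z_t)\le1$, or earlier if forced.

The *frozen policy* is the variant that always uses the historical estimate in Step 2.

**Theorem 1.**

*(i) Uniformly on compact sets of each kind of parameter,*
$$\ell_L(\pi^\circ,\theta)=\begin{cases}O(e^{-cL})\text{ for some }c>0,&\theta\text{ capacity-limited},\\ O(1/(J+1)),&\theta\text{ balanced and not critical},\\ O(1/(J+L)),&\theta\text{ impurity-limited}.\end{cases}$$
*In the last two cases the frozen policy has loss $O(1/(J+1))$.*

*(ii) For every neighborhood $\mathcal N$ of a balanced parameter there is $c>0$ such that, for large $L$, every policy satisfies $\sup_{\theta\in\mathcal N}\ell_L(\pi,\theta)\ge c/(J+1)$. Near an impurity-limited parameter the same holds with $c/(J+L)$.*

*(iii) If $J$ is fixed, no policy is efficient at two distinct balanced parameters on the same arc.*

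The constants do not depend on $J$. In the balanced regime a typical batch determines $\theta$ to accuracy $L^{-1/2}$, yet this does not improve the minimax rate. Only historical data help, because they do not multiply the profit of the current batch.

### 4.3 Consistent and Bayesian Policies

Let $\theta$ be impurity-limited, and write $Q=P_{\theta'}$, $b=b(\theta)$ and $b'=b(\theta')$. Let $H$ be the first positive value of the walk $S_t$, that is, its first ladder height. Define
$$G(h)=E_Q[e^{\lambda H};H<h],\qquad W(\beta)=\int_0^\beta e^{-\lambda x}(1-G(x))\,dx,\qquad\delta(\theta)=1-\frac{W(b')}{W(b)}.$$

**Theorem 2.**

*(i) We have $b'<b$ and $\delta(\theta)>0$. If $\mu_i^2<2\sigma_i^2(2\rho+\sigma_p^2)$, then $\delta(\theta)=1$.*

*(ii) For fixed $J$, a policy is efficient at $\theta$ if and only if $P_{\theta'}(T=\tau_b)\to1$.*

*(iii) For fixed $J$, every policy that is consistent at $\theta'$ satisfies $\liminf\ell_L(\pi,\theta)\ge\delta(\theta)$.*

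*(iv) The Bayes-optimal policy satisfies the same bound whenever $J=o(L)$. If $J/L\to q\in(0,\infty)$, its loss still tends to one on a nonempty open set of impurity-limited parameters.*

By part (ii), a policy that is efficient at $\theta$ must use the threshold of $\theta$ when the truth is $\theta'$. It must keep more headroom than its data suggest, by a margin $b-b'$ that never shrinks. By part (iii), a policy that is consistent everywhere is efficient nowhere in this regime. Combining part (iv) with Theorem 1(i) gives the following comparison.

**Corollary 1.** *For every impurity-limited $\theta$ and every sufficiently large fixed $J$, the frozen policy earns strictly more than the Bayes-optimal policy for all large $L$.*

This does not contradict Bayes optimality. The optimal profit $V_L(\theta)$ grows at an exponential rate that depends on $\theta$, so prior expected profit gives little weight to the relative loss at less profitable parameters.

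The same observation suggests a Bayesian repair. Let $\Pi$ be a prior with compact support in the impurity-limited regime. A Bayes-optimal policy for the prior proportional to $\Pi(d\theta)/V_L(\theta)$ minimizes the $\Pi$-average loss. By Theorem 1, its average loss is $O(1/(J+L))$.

### 4.4 A Policy without Historical Data or a Parametric Model

We call an arbitrary law $P$ on $\mathbb R^2$ *impurity-limited* if two conditions hold:

- $P(\sup_tS_t>0)=1$.
- For some $\lambda>0$, $Q=e^{\phi-\lambda\psi}P$ is a probability law with finite means, $E_Q\Psi>0$ and $E_Q\Phi<\kappa E_Q\Psi$.

We call $P$ *capacity-limited* if it has finite means and $E_P\Phi>\kappa E_P\Psi>0$. Both notions agree with Definition 2 for the laws $P_\theta$.

The policy $\pi^\dagger$ continues until $n=\tau_{L/2}$. It divides the observed path at the epochs where the impurity level sets a new record. Let $(F_j,H_j)$, $j=1,\dots,N$, be the increments of $(A,S)$ between successive records, starting from epoch $0$. Let $\hat\lambda$ be the unique real root of
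$$\frac1N\sum_{j=1}^Ne^{\hat\lambda H_j-F_j}=1,\tag{3}$$
and put
$$\hat G(h)=\frac1N\sum_{j=1}^Ne^{\hat\lambda H_j}1\{H_j<h\},\qquad\hat b=\sup\{h:\hat G(h)\le1\}.$$
The policy harvests at the first $t\ge n$ with $h_t\le\min(\hat b,\sqrt L)$, or earlier if forced.

**Theorem 3.** *The policy $\pi^\dagger$ uses no historical data and is efficient at every impurity-limited law and every capacity-limited law.*

An uncorrected rule would estimate the gain from waiting for one more record by $N^{-1}\sum_je^{F_j}1\{H_j<h\}$. The policy $\pi^\dagger$ multiplies the $j$th term by the weight $e^{\hat\lambda H_j-F_j}$, which discounts stretches with much protein growth and little impurity growth. It acts on the assumption that the batch has been lucky, since the other batches contribute almost nothing to the expected profit.

## 5 Numerical Illustration

Take $\theta=(0.1,\,0.1,\,0.12,\,0.2)$, so that $\kappa_0\approx0.83$ and $\kappa_1\approx1.42$. For $\kappa=1$ the process is balanced, and historical data are indispensable. For $\kappa=2$ it is impurity-limited, with apparent drifts $0.11$ and about $0.077$. Since $\mu_i^2=0.0144<0.0176=2\sigma_i^2(2\rho+\sigma_p^2)$, the Bayes-optimal policy with fixed $J$ earns a vanishing fraction of the optimal profit. The fraction earned by $\pi^\dagger$ tends to one.

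The case study of [1] has $\kappa\approx0.93$, $\kappa_0=1$ and $\kappa_1\approx1.09$. It is capacity-limited, though close to the balanced regime, and its batches are short ($L\approx3.2$). Our results therefore do not contradict the good performance of the Bayesian policy reported there.

## 6 Conclusions

Whether a batch can replace historical data depends on which limit ends the profitable batches. If capacity ends them, no learning is needed. If both limits do, learning from the batch cannot remove model risk. If the impurity limit does, the batch suffices, but its estimates must be corrected by an amount that does not vanish.

These conclusions concern expected profit, long batches, and costs of lower order than the protein revenue. Risk-averse criteria, failure penalties that grow exponentially in $L$, and the boundaries between the regimes remain to be studied.

## References

1. B. Wang, W. Xie, T. Martagan, A. Akcay, B. van Ravenstein. Biomanufacturing harvest optimization with small data. arXiv:2101.03735.
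2. T. Martagan, A. Krishnamurthy, C. T. Maravelias. Optimal condition-based harvesting policies for biomanufacturing operations with failure risks. *IIE Transactions* 48, 2016.
3. A. Goldenshluger, A. Zeevi. Optimal stopping of a random sequence with unknown distribution. *Mathematics of Operations Research* 47, 2022.
4. J. Kim, A. Grebennikova, V. Perchet. Asymptotically optimal learning for parametric prophet inequalities. arXiv:2606.26893.
5. D. Russo, A. Zeevi, T. Zhang. Learning to stop with surprisingly few samples. arXiv:2102.10025.
6. B. Jin, T. Kesselheim, W. Ma, S. Singla. Sample complexity of posted pricing for a single item. arXiv:2406.00819.
7. S. Christensen, N. Dexheimer, C. Strauch. Data-driven optimal stopping: A pure exploration analysis. arXiv:2312.05880.
8. P. Kleer, J. van Leeuwaarden, D. Noordenbos. Sample-based prophet inequalities for random walks. arXiv:2609.26017.
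9. P. Mandl. Estimation and control in Markov chains. *Advances in Applied Probability* 6, 1974.
10. M. C. Campi, P. R. Kumar. Adaptive linear quadratic Gaussian control: The cost-biased approach revisited. *SIAM Journal on Control and Optimization* 36, 1998.
11. N. Merhav. On optimum strategies for minimizing the exponential moments of a given cost function. arXiv:1103.2882.
12. D. Siegmund. *Sequential Analysis*. Springer, 1985.
13. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
14. D. A. Darling, T. Liggett, H. M. Taylor. Optimal stopping for partial sums. *Annals of Mathematical Statistics* 43, 1972.
15. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $L$, $J$ or the policy. In Lemmas 1 and 2 they can be chosen uniformly on compact sets of parameters that satisfy the stated hypotheses. A quantity is *negligible* if it is $O(L^{-m})$ for every $m$.

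We use the following facts about a random walk with finite positive drift [13].

- The expected number of visits to a unit interval is bounded, uniformly in the interval and the starting point.
- The ladder heights have finite mean.
- The expected time to pass a level $x>0$ is $O(1+x)$.

We also use a consequence of Wald's identity and Pinsker's inequality. Suppose two Gaussian parameters in a compact set are at distance $d$. Then the laws of the corresponding walks, observed until a stopping time $\tau$, satisfy
$$\text{total variation distance}\le Cd\sqrt{E\tau}.\tag{4}$$

### A.1 Proof of Proposition 1 and a Regret Identity

On $\mathcal F_T$, the density of the true law with respect to $\mathbb Q$ is
$$e^{-aA_T+\lambda S_T}=e^{-aK+\lambda L}e^{ak_T-\lambda h_T}.$$
Multiplying by $Y=e^{K-k_T^+}1\{h_T>0\}$ proves the proposition. ∎

Put $u=\max(1,\Gamma)$ on $\mathcal Z$ and $u=1\{h>0\}$ elsewhere. Conditioning on the first step gives
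$$\Gamma(k,h)=E_P\big[e^{\min(\Phi,k)}u(k-\Phi,h-\Psi)\big].\tag{5}$$
By the same change of measure, $v=gu$ is the optimal value under $Q$ of stopping $g(z_t)$ no later than the exit from $\mathcal Z$, with no deadline. Hence $0\le v\le1$, and $E_Qv(z-(\Phi,\Psi))=g(z)\Gamma(z)$ on $\mathcal Z$. The Doob decomposition of $v(z_t)$ gives
$$\mathrm{Reg}(\pi):=v(z_0)-E_{\mathbb Q}g(z_T)=E_{\mathbb Q}\Big[\sum_{t<T}g(z_t)(1-\Gamma(z_t))^++(v-g)(z_T)\Big].\tag{6}$$
Here $v-g=g(\Gamma-1)^+$ on $\mathcal Z$, and $v-g=0$ elsewhere. The rule that harvests as soon as $\Gamma(z_t)\le1$ loses only through the deadline, so its regret is at most $\mathbb Q(h_{\bar T}>0)$.

### A.2 Estimates for the Gaussian Model

**Lemma 1.**

*(i) $\Gamma_\theta$ is continuous on $\mathcal Z$, is less than $1$ near the origin, and is at least $1+c$ on some quadrant $[M_0,\infty)^2$. For each $M$ there is $c>0$ such that*
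$$\Gamma_\theta(k,h')\ge\Gamma_\theta(k,h)+c(h'-h)\quad(h<h'\le M),$$
$$\Gamma_\theta(k',h)\ge\Gamma_\theta(k,h)+c(k'-k)\quad(k<k'\le M).$$

*(ii) If $\theta$ is supercritical, there is $M$ such that $\Gamma_\vartheta>1$ on $[M,\infty)\times(0,\infty)$ for all $\vartheta$ near $\theta$. In particular $b(\theta)=0$.*

*(iii) Suppose that $\theta$ is not critical and that $d=|\vartheta-\theta|\le d_0$, where $d_0$ is small. Let $\mathcal D$ be the set of states at which exactly one of $\Gamma_\theta,\Gamma_\vartheta$ exceeds $1$. Then $|\Gamma_\theta-1|\le Cd$ on $\mathcal D$, and $\mathcal D$ has area at most $Cd$ in every unit square.*

*Proof.* (i) By (5), $e^{-k}\Gamma_\theta$ is a Gaussian convolution of the bounded function $e^{-k^+}u$, so it is continuous. The two bounds follow from
$$E[e^{\min(\Phi,k)}]\,P(\Psi<h)\le\Gamma_\theta(k,h)\le e^kP(\Psi<h).$$
The integrand of (5) is nondecreasing in $k$ and $h$. When $h$ increases to $h'$, it gains at least $e^{\min(\Phi,0)}$ on $\{h\le\Psi<h'\}$. When $k$ increases to $k'\le M$, it gains $e^{k'}-e^k$ on $\{\Phi\ge M,\Psi\le0\}$. This proves the slope bounds.

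(ii) A centered Gaussian walk stays nonpositive for $s$ steps with probability $\binom{2s}{s}4^{-s}\ge1/(2\sqrt s)$, by the Sparre Andersen theorem [13]. Change the impurity drift to zero and restrict to $S_s\ge-s^{2/3}$. This gives
$$E_\theta[e^{A_s};S_1,\dots,S_s\le0]\ge\exp\Big(\rho s-\frac{\mu_i^2s}{2\sigma_i^2}-\frac{\mu_is^{2/3}}{\sigma_i^2}\Big)\Big(\frac1{2\sqrt s}-e^{-s^{1/3}/(2\sigma_i^2)}\Big),$$
which tends to infinity. Hence $E_\theta[e^{\min(A_s,M)};S_1,\dots,S_s\le0]>1$ for some $s$ and $M$. This expectation is continuous in $\theta$.

(iii) By (i) and (ii), there is $M$ such that $\mathcal D\subset\{k\le M\}\cup\{h\le M\}$, with $\mathcal D\subset\{k\le M\}$ if $\theta$ is supercritical. We show that $|\Gamma_\theta-\Gamma_\vartheta|\le Cd$ on $\mathcal D$.

If $k\le M$, the payoff defining $\Gamma$ is at most $e^M$. Nothing is lost by stopping no later than the first passage of $A$ over $M$. This time has bounded mean, so (4) applies.

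Now let $h\le M$ and let $\theta$ be subcritical. Tilt each of the two laws to the point of its arc with $a=1$, and let $\lambda_1>0$ be the corresponding value of $\lambda$. Both $\lambda_1$ and the tilted parameter depend smoothly on the original parameter. The payoff becomes
$$e^{-(A_\tau-k)^++\lambda_1S_\tau}1\{S_1,\dots,S_\tau<h\}.$$
It is bounded and uniformly Lipschitz in $\lambda_1$. It is determined by the walk up to the first passage of $S$ over $M$, so (4) applies again.

It follows that $|\Gamma_\theta-1|\le Cd$ on $\mathcal D$. By the slope bounds, the sections of $\mathcal D\cap\{k\le M\}$ in the $k$ direction have length at most $Cd$. The same holds for $\mathcal D\cap\{h\le M\}$ in the $h$ direction. ∎

For the next lemma, let $\theta$ be balanced or impurity-limited and let $Q=P_{\theta'}$. Put $s_L=L^{-1/2}$ in the first case and $s_L=1$ in the second. Put $t_0=L/\mu_i'$ and
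$$w(k,h)=e^{-a(1-a)|k|-\lambda|h|}\ge g(k,h).$$

**Lemma 2.**

*(i) We have $\sum_{t\ge0}E_Qw(z_t)\le Cs_L$. If a Borel set $\mathcal D$ has area at most $d$ in every unit square, then*
$$E_Q[w(z_t)1\{z_t\in\mathcal D\}\mid z_{t-1}]\le Cd\,w(z_{t-1}).$$

*(ii) For each $M>0$ there is $M'>M$ such that, for large $L$, the walk enters $\mathcal U=I\times[M',M'+1]$ before leaving $\mathcal O=[M,\infty)^2$ with $Q$-probability at least $cs_L$. Here $I=[M',M'+1]$ in the balanced case and $I=[M',\infty)$ otherwise.*

*Proof.* (i) The bound on visits to unit intervals gives $\sum_tE_Qe^{-\lambda|h_t|}\le C$ from any starting point. This settles the case $a=1$. If $a<1$, the terms with $t<t_0/2$ are exponentially small in $L$. For $t\ge t_0/2$, the variable $k_t$ is independent of $h_t$ and has density at most $C/\sqrt L$, which gives the extra factor.

For the second claim, use $w(z-\xi)\le w(z)e^{C|\xi|}$. If $f$ is a Gaussian density, the suprema of $e^{C|\xi|}f(\xi)$ over the squares of a unit grid are summable.

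(ii) Let $t\in[t_0-\sqrt L,t_0]$. Then $Q(h_t\in[M',M'+1])\ge c/\sqrt L$. Given such a value of $h_t$, the variable $h_{t-j}$ is normal with variance at most $j\sigma_i^2$ and, for large $L$, mean at least $M'+j\mu_i'/2$. The conditional probability that the headroom has been below $M$ is therefore at most
$$\sum_{j\ge1}\exp\Big(-\frac{(M'-M+j\mu_i'/2)^2}{2j\sigma_i^2}\Big),$$
which is at most $1/2$ for large $M'$.

In the balanced case $K=\mu_p't_0$, so the same argument applies to the independent coordinate $k_t$. In the impurity-limited case $K-\mu_p't_0=(\kappa-\kappa_1)L$, so $\min_{j\le t_0}k_j\ge M'$ with probability tending to one.

Summing over $t$, the expected number of visits to $\mathcal U$ before leaving $\mathcal O$ is at least $cs_L$. Given that there is a visit, the expected number of visits is bounded. The claim follows. ∎

Since $g\le w$ everywhere and $g\ge c$ on $\mathcal U$, Lemma 2 gives $cs_L\le v(z_0)\le Cs_L$. Also, $\mathbb Q(h_{\bar T}>0)$ and $Be^{-\lambda L}$ are negligible. By (1) and Proposition 1, uniformly over policies,
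$$\ell_L(\pi,\theta)=\mathrm{Reg}(\pi)/v(z_0)+\text{a negligible term}.\tag{7}$$

### A.3 Proof of Theorem 1

Put $\epsilon_L=1/(J+1)$ in the balanced regime and $\epsilon_L=1/(J+L)$ in the impurity-limited regime.

**Part (i).** First let $\theta$ be capacity-limited, and choose $\beta\in(\kappa/\mu_p,1/\mu_i)$. Except with exponentially small probability, capacity is reached by epoch $\lceil\beta L\rceil$ while the headroom stays above $\sqrt L$. The policy then obtains the largest possible yield $e^K$, and (1) gives the claim.

In the other two cases, Gaussian tail bounds show that, outside an event of negligible $\mathbb Q$-probability,
$$t_0/4\le n\le t_0,\qquad h_n>\sqrt L,\qquad|A_n/S_n-\min(\kappa,\kappa_1)|<L^{-1/4}.$$
For large $L$, Step 2 then uses the batch exactly when $\theta$ is impurity-limited and $J<L$. Since $g\le1$, we may analyze the policy that always makes this choice.

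Put $d=|\hat\theta-\theta|$. Then
$$E_{\mathbb Q}\min(d^2,1)\le C\epsilon_L.\tag{8}$$
For the historical estimate this is standard, because the historical data have law $P_\theta$ under $\mathbb Q$. For the batch estimate, apply Doob's inequality to the first two empirical moments, which are reverse martingales. Their largest squared error over $t\ge t_0/4$ has mean at most $C/L$. By (2), $\hat\theta$ is a smooth function of these moments near their $Q$-means, where it equals $\theta$.

Now consider (6). The running terms with $h_t>\sqrt L$ contribute at most
$$e^{-\lambda\sqrt L/2}\sum_tE_Qe^{-\lambda|h_t|/2},$$
which is negligible. So are the contributions of epoch $n$ and of the deadline. Every other nonzero term occurs at an epoch $t>n$ with $z_t\in\mathcal D$, where $\mathcal D$ is the set of Lemma 1(iii) for $\vartheta=\hat\theta$. Such a term equals $g(z_t)|\Gamma_\theta(z_t)-1|$.

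For $t>n$, the estimate $\hat\theta$ is known at epoch $t-1$. By Lemmas 1(iii) and 2(i), these terms contribute on $\{d\le d_0\}$ at most
$$C\,E_{\mathbb Q}\Big[d^2\sum_{t\ge n}w(z_t);\ d\le d_0\Big]\le C\epsilon_Ls_L.$$
In the balanced case the inequality holds because $d$ is independent of the batch. In the impurity-limited case it holds because the sum has bounded conditional mean given $\mathcal F_n$.

On $\{d>d_0\}$ the contribution is at most $Cs_L\,\mathbb Q(d>d_0)$. To see this in the balanced case, condition on the historical data and use $v(z_0)\le Cs_L$. In the other case, condition on $\mathcal F_n$ and use $v\le1$. Equations (7) and (8) now give the stated rates. For the frozen policy the same argument applies with $1/(J+1)$ in (8).

**Part (ii).** Let $\theta_\Delta$ be the point on the arc of $\theta$ with impurity drift $\mu_i-\Delta$. Its protein drift exceeds $\mu_p$. For $0<\Delta\le\Delta_0$, with $\Delta_0$ small, it lies in $\mathcal N$ and in the same regime as $\theta$. Couple the two walks with the same noise. Each $S_t$ with $t\ge1$ decreases by at least $\Delta$, so
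$$\Gamma_{\theta_\Delta}(k,h)\ge\Gamma_\theta(k,h+\Delta).\tag{9}$$

*Step 1: states at which the two parameters disagree.* There are an interval $I_0$ of positive length and constants $0<h_-<h_+$ such that, for each $k\in I_0$, the equation $\Gamma_\theta(k,h)=1$ has a root $h^*(k)\in[h_-,h_+]$.

In the balanced case, $\Gamma_\theta$ takes the value $1$ on the diagonal by Lemma 1(i). Continuity and strict monotonicity in $h$ then give a compact $I_0$. In the impurity-limited case take $I_0=[M_0,\infty)$. This is possible because $\Gamma_\theta(k,h)\le e^{\lambda h}Q(\Psi<h)<1$ for small $h$.

Fix $\eta\in(0,1/3]$ with $2\eta\Delta_0<h_-$, and define
$$\mathcal X=\{(k,h):k\in I_0,\ h^*(k)-2\eta\Delta\le h\le h^*(k)-\eta\Delta\}.$$
Lemma 1(i) and (9) give $\Gamma_\theta\le1-c\Delta$ and $\Gamma_{\theta_\Delta}\ge1+c\Delta$ on $\mathcal X$. For both parameters, $g\ge c$ on $\mathcal X$.

Apply Lemma 2(ii) with $M>\max(M_0,h_+)$. Let $\nu$ be the exit time from $\mathcal O$, and let $\nu'$ be the minimum of $\nu$ and the entrance time into $\mathcal U$. Put
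$$\mathcal E=\{\nu'<\nu,\ z_{\nu'+1}\in\mathcal X\}.$$
On $\mathcal E$ we have $\nu=\nu'+1$.

*Step 2: each decision on $\mathcal E$ is wrong for one parameter.* Under $\theta$, the term $t=\nu$ of (6) gives
$$\mathrm{Reg}_\theta(\pi)\ge c\Delta\,\mathbb Q(\mathcal E,\,T>\nu).$$
Under $\theta_\Delta$, we have $\Gamma\ge1+c\Delta$ on $\mathcal O\cup\mathcal X$, so $v-g\ge c\Delta v$ there. On $\{T\le\nu\}$, the option of waiting until $\nu$ shows that $v(z_T)\ge c\,\mathbb Q_\Delta(\mathcal E\mid\mathcal F_T)$. Since $z_T\in\mathcal O\cup\mathcal X$ on $\mathcal E\cap\{T\le\nu\}$, the last term of (6) gives
$$\mathrm{Reg}_{\theta_\Delta}(\pi)\ge c\Delta\,\mathbb Q_\Delta(\mathcal E,\,T\le\nu).$$
The two regrets therefore sum to at least $c\Delta\,(\mathbb Q\wedge\mathbb Q_\Delta)(\mathcal E)$. Here $\wedge$ denotes the common part of the two measures on $\mathcal F_{\nu'+1}$.

*Step 3: the common part is large.* Take $\Delta=\Delta_0\sqrt{\epsilon_L}$. We claim that, on $\mathcal F_{\nu'}$, the common part gives mass at least $cs_L$ to $\{\nu'<\nu\}$.

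In the balanced case the batch has the same law under both measures, because the apparent parameters coincide. The laws of the historical data have total variation distance at most $C\Delta\sqrt J\le1/2$ for small $\Delta_0$. The claim follows from independence and Lemma 2(ii).

In the impurity-limited case $E_Q\nu'\le CL$. By (4), the two measures differ on $\mathcal F_{\nu'}$ by at most $C\Delta\sqrt{J+L}=C\Delta_0$. For small $\Delta_0$, this is less than half the constant in Lemma 2(ii), which proves the claim.

Within a bounded distance of any point of $\mathcal U$, the set $\mathcal X$ has area at least $c\Delta$. Both one-step densities are bounded below there. Hence $(\mathbb Q\wedge\mathbb Q_\Delta)(\mathcal E)\ge c\Delta s_L$. By (7),
$$\ell_L(\pi,\theta)+\ell_L(\pi,\theta_\Delta)\ge c\Delta^2-\text{a negligible term},$$
which proves (ii).

**Part (iii).** Write the two parameters as $\theta$ and $\theta_\Delta$, and repeat the argument with $\Delta=\Delta_0$ fixed. For fixed $J$, the two laws of the historical data have a common part of positive mass that does not depend on $L$. The sum of the two losses thus stays bounded away from zero. ∎

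### A.4 The Impurity-Limited Problem

Let $P$ be any impurity-limited law in the sense of Section 4.4. Write $b=b(P)$, and define $H$, $G$ and $W$ as in Section 4.3. Put
$$\bar g(h)=e^{-\lambda h}1\{h>0\},\qquad\bar v(h)=\sup_{\tau\le\tau_0}E_Q[\bar g(h_\tau)\mid h_0=h].$$

**Lemma 3.**

*(i) We have $b=\sup\{h:G(h)\le1\}\in(0,\infty)$, and $\tau_b$ attains $\bar v$.*

*(ii) We have $\liminf_{L\to\infty}\bar v(L)>0$. Uniformly over policies,*
$$\ell_L(\pi,P)=1-E_{\mathbb Q}\bar g(h_T)/\bar v(L)+o(1).$$

*(iii) Let $x_j=h-H_1-\dots-H_j$ be the headroom at the $j$th record, starting from $h$. For $\beta>0$,*
$$\bar v(h)-E_Q\bar g(h_{\tau_\beta})=\sum_{j\ge0}E_Q\big[\bar g(x_j)|G(x_j)-1|;\ \min(\beta,b)<x_j\le\max(\beta,b)\big].$$

*(iv) In the Gaussian model, $E_Q\bar g(h_{\tau_\beta})\to W(\beta)/E_QH$ as $h_0=L\to\infty$.*

*Proof.* (i) Identity (6) also holds without a capacity limit, with $\bar g$, $\bar v$ and $\Gamma(\infty,\cdot)$. It extends to all stopping times up to $\tau_0$, because $\bar v\le1$ and $\tau_0<\infty$ almost surely under $Q$. It shows that $\tau_b$ is optimal.

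The function $G$ is nondecreasing and left-continuous, with $G(0+)=0$ and $G(\infty)>1$. For $h>0$,
$$E_Q\bar g(h-H)=\bar g(h)G(h).\tag{10}$$
If $G(h)>1$, waiting for one record is better than stopping, so $h>b$. If $G(h)\le1$, then $\bar g(x_j)$ is a bounded supermartingale, because $x_j$ decreases. Since $\tau_b$ is either $0$ or a record epoch, we get $\bar v(h)=\bar g(h)$, so $h\le b$.

(ii) Under $Q$, the overshoot of $S$ over any positive level is at least $\beta$ with probability at most $C\sum_{j\ge0}Q(H\ge\beta+j)$. Since $E_QH<\infty$, this is at most $1/2$ for some $\beta$. Stopping at $\tau_\beta$ gives $\bar v(L)\ge e^{-\lambda\beta}/2$ for $L>\beta$.

By the strong law, $\tau_0/L\to1/E_Q\Psi$. Because $E_Q\Phi<\kappa E_Q\Psi$, neither capacity nor the deadline is reached by $\tau_0$, with $Q$-probability tending to one. On this event $g(z_T)=\bar g(h_T)$ for every policy, and $\tau_b$ is feasible. Now apply Proposition 1 and (1).

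(iii) By (10),
$$E_Q\bar g(h_{\tau_\beta})=\bar g(h)+\sum_{j\ge0}E_Q[\bar g(x_j)(G(x_j)-1);\ x_j>\beta].$$
Subtract this from the same formula with $\beta=b$.

(iv) The ladder height has a density. By the key renewal theorem [13], the overshoot converges in law to the distribution with density $Q(H>x)/E_QH$. The limit, multiplied by $E_QH$, is therefore
$$\int_0^\beta e^{-\lambda(\beta-x)}Q(H>x)\,dx=\frac{e^{-\lambda\beta}}{\lambda}E_Q\big[e^{\lambda\min(H,\beta)}-1\big].$$
Fubini's theorem gives the same expression for $W(\beta)$. ∎

### A.5 Proof of Theorem 2

**Part (i).** The ladder height has a positive density on $(0,\infty)$. Hence $G$ is continuous and strictly increasing, $G(b)=1$, and $W$ is strictly increasing on $[0,b]$.

Waiting for one record shows that $\Gamma_\theta(\infty,b)\ge G(b)=1$. Passing from $\theta$ to $\theta'$ raises every $\Phi_t$ by $\sigma_p^2$ and lowers every $\Psi_t$. Therefore
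$$\Gamma_{\theta'}(\infty,b)\ge e^{\sigma_p^2}\,\Gamma_\theta(\infty,b)>1.$$
Left-continuity gives $b'<b$, so $\delta(\theta)>0$. The condition $\mu_i^2<2\sigma_i^2(2\rho+\sigma_p^2)$ says that $\theta'$ is supercritical. In that case $b'=0$ by Lemma 1(ii), and $\delta(\theta)=1$.

**Part (ii).** For fixed $J$, the measure $\mathbb Q$ and the law of all observations under $\theta'$ differ by a positive density that does not depend on $L$. It is thus enough to show that efficiency is equivalent to $\mathbb Q(T\ne\tau_b)\to0$. Sufficiency follows from Lemma 3(ii).

For necessity, (6) gives
$$\bar v(L)-E_{\mathbb Q}\bar g(h_T)\ge E_{\mathbb Q}[(\bar v-\bar g)(h_T);\,T<\tau_b]+E_{\mathbb Q}\big[\bar g(h_{\tau_b})(1-\Gamma(\infty,h_{\tau_b}));\,T>\tau_b\big].$$
Fix a small $\varepsilon>0$. The function $\bar v-\bar g$ is bounded away from zero on $[b+\varepsilon,\infty)$. This follows from (10) on bounded sets and from Lemma 3(ii) at infinity. By Lemma 1(i), the function $\bar g(1-\Gamma)$ is bounded away from zero on $(0,b-\varepsilon]$. By Lemma 2(i), the headroom ever enters $(b-\varepsilon,b+\varepsilon)$ with probability at most $C\varepsilon$. An efficient policy therefore satisfies $\limsup\mathbb Q(T\ne\tau_b)\le C\varepsilon$. Let $\varepsilon\to0$.

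**Parts (iii) and (iv).** Let $\vartheta$ be a parameter with $b(\vartheta)<b$, and fix $\beta\in(b(\vartheta),b)$. Suppose that a policy satisfies
$$\mathbb Q(\beta<h_T\le M)\to0\quad\text{for every }M.\tag{11}$$
On $\{h_T\le\beta\}$ we have $T\ge\tau_\beta$. Since $\bar v(h_{\tau_\beta})=\bar g(h_{\tau_\beta})$, it follows that
$$E_{\mathbb Q}\bar g(h_T)\le e^{-\lambda M}+o(1)+E_Q\bar g(h_{\tau_\beta}).$$
If (11) holds for every such $\beta$, Lemma 3 gives
$$\liminf\ell_L(\pi,\theta)\ge1-W(b(\vartheta))/W(b).\tag{12}$$

It remains to verify (11). Since $\Gamma_\vartheta(\infty,\beta)>1$, there are finite constants $s$ and $k_*$ and a stopping time $1\le\tau\le s$ such that
$$Z=e^{\min(A_\tau,k_*)}1\{S_1,\dots,S_\tau<\beta\}$$
has mean $1+2\gamma>1$ under $\vartheta$. Consider an epoch $t$ with $h_t>\beta$ and
$$k_t\ge k_*,\qquad t+s\le\bar T,\qquad\gamma e^{A_t}>2B.\tag{13}$$
Apply $\tau$ to the future increments, harvesting earlier if forced. The yield is at least $e^{A_t}Z$, with $Z$ evaluated on those increments. By (1), a decision maker who assigns $Z$ a mean of at least $1+\gamma$ strictly prefers this to harvesting at $t$.

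If $h_T\le M$, then $T\in[\tau_M,\tau_0]$. Under $\mathbb Q$, the strong law gives $t/L\to1/\mu_i'$ and $A_t/L\to\kappa_1\in(0,\kappa)$, uniformly for $t$ in this interval. So (13) holds throughout the interval with probability tending to one.

For part (iii), take $\vartheta=\theta'$. The perfect-information policy for $\theta'$ assigns $Z$ the mean $1+2\gamma$, so it satisfies (11). A policy that is consistent at $\theta'$ agrees with it with $\mathbb Q$-probability tending to one, by the first sentence of the proof of part (ii). Now (12) applies.

For part (iv), let $J/L\to q\in[0,\infty)$ and put $\omega=1/(1+q\mu_i')$. Uniformly on $[\tau_M,\tau_0]$, the batch supplies a limiting fraction $\omega$ of the pooled data. For each growth rate, the pooled mean and variance converge in $\mathbb Q$-probability to
$$(1-\omega)\mu+\omega\mu'\qquad\text{and}\qquad\sigma^2+\omega(1-\omega)(\mu-\mu')^2.$$
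Let $\vartheta$ be the parameter with these means and variances. The conjugate updating formulas show that the posterior concentrates at $\vartheta$, uniformly on the same interval. The mean of $Z$ is a bounded continuous function of the parameter, so its posterior predictive mean converges to $E_\vartheta Z$. Thus the Bayes-optimal policy satisfies (11) and (12) whenever $b(\vartheta)<b$. For $q=0$ we have $\vartheta=\theta'$, which gives the first claim.

For $q>0$, fix $\mu_p$, $\sigma_p$ and a value $\mu_i'>(\mu_p+\sigma_p^2)/\kappa$. Put $\mu_i=(\mu_i'^2+2\rho\sigma_i^2)^{1/2}$ and let $\sigma_i$ grow. Then $\theta$ is impurity-limited and $\omega$ is fixed. The impurity drift of $\vartheta$, divided by $\sigma_i$, tends to $(1-\omega)\sqrt{2\rho}<\sqrt{2\rho}$. The impurity variance of $\vartheta$ is at least $\sigma_i^2$, and its value of $\rho$ exceeds that of $\theta$. Hence $\vartheta$ is supercritical for large $\sigma_i$, and this persists on an open set of parameters $\theta$.

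On that set $b(\vartheta)=0$. By (12) and Lemma 3(ii), the loss tends to one. ∎

### A.6 Proof of Theorem 3

If $P$ is capacity-limited, the strong law shows that, with probability tending to one, capacity is reached before the deadline and before the headroom falls to $\sqrt L$. The yield is then maximal, so $\pi^\dagger$ is efficient.

Let $P$ be impurity-limited. Under $Q$, the pairs $(F_j,H_j)$ are i.i.d. with $H_j>0$, and $N\to\infty$ almost surely. Changing measure at the first record gives
$$E_Qe^{\lambda H_1-F_1}=P(\sup_tS_t>0)=1.$$
The expectation $E_Qe^{xH_1-F_1}$ is thus less than $1$ for $x<\lambda$. It is greater than $1$, and possibly infinite, for $x>\lambda$. The left side of (3) is increasing in $\hat\lambda$, so the strong law gives $\hat\lambda\to\lambda$ almost surely. Together with the Glivenko–Cantelli theorem, this yields
$$\varepsilon_N:=\sup_{0<h\le b+1}|\hat G(h)-G(h)|\to0\quad\text{almost surely}.$$
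Since $G(b+1)>1$, eventually $\hat b\le b+1<\sqrt L$.

On this event, let $\min(\hat b,b)<x\le\max(\hat b,b)$. Exactly one of $G(x)$ and $\hat G(x)$ exceeds $1$, so $|G(x)-1|\le\varepsilon_N$. Apply Lemma 3(iii) from the state $h_n$, conditionally on $\mathcal F_n$. The conditional expected payoff of the threshold $\hat b$ falls short of $\bar v(h_n)$ by at most
$$\varepsilon_N\sum_{j\ge0}E_Q[\bar g(x_j)\mid\mathcal F_n]\le C\varepsilon_N.$$
The shortfall is always at most $1$, so its mean tends to zero.

For $L/2>b$ we have $n\le\tau_b$, and hence $E_Q\bar v(h_n)=\bar v(L)$. Capacity and the deadline interfere with probability tending to zero. Thus $E_Q\bar g(h_T)=\bar v(L)-o(1)$, and Lemma 3(ii) gives $\ell_L(\pi^\dagger,P)\to0$. ∎
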